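# An Instance-by-Instance Lower Bound on the Stretch of Deletion-Consistent Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust random cut tree approximately preserves $L_1$ distances, and its distribution is preserved when a point is deleted. We ask whether some other random tree with the second property preserves distances much better, even on data of one particular shape. At near-duplicate points the answer is no. Let $x$ be any point of any finite set $S$, and let $g$ be its expected depth in a random cut tree. After any one insertion, random cuts stretch every distance from $x$ by at most $1+g$ in expectation. Every deletion-consistent rule has stretch at least $1+g/60$ on some almost exact copy of $S$, possibly in a higher dimension, once a near-duplicate of $x$ is inserted. The rule need not use cuts or have any symmetry, and it may be designed for $S$. An example shows that the insertion is necessary: without it, a consistent rule can beat random cuts by a power of $\log|S|$ on all such copies.

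## 1. Introduction

Guha, Mishra, Roy and Schrijvers (2016) define a distribution $RRCF(S)$ on trees over a finite set $S\subset\mathbb R^d$. It picks a side of the bounding box with probability proportional to its length, cuts that side at a uniform point, and recurses.

Write $\|\cdot\|$ for the $L_1$ norm and $P(S)$ for the sum of the side lengths of the bounding box. Give a node with leaf set $C$ the weight $P(C)$. By their Theorem 1, the lowest common ancestor of $u$ and $v$ has expected weight at most $O(d(1+\log(P(S)/\|u-v\|)))$ times $\|u-v\|$. By their Lemma 4, the trees also have the following property, which underlies their use on streams.

**Definition 1.** A *rule* $\mathcal A$ assigns to each finite set $S$, in each dimension, a distribution $\mathcal A(S)$ on rooted trees with leaf set $S$ in which every internal node has at least two children. It is *consistent* if deleting a leaf $p$ from a tree drawn from $\mathcal A(S)$, and suppressing any node left with one child, gives a tree drawn from $\mathcal A(S-\{p\})$.

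Let $C(u,v)$ be the leaf set of the lowest common ancestor of $u$ and $v$. For a node weight $w$, the *stretch* of the pair is
$$\operatorname{str}^w_{\mathcal A}(u,v;S)=\frac{\mathbb E\,w(C(u,v))}{\|u-v\|}.$$
We consider $w=P$ and $w=D$, the $L_1$ diameter. The diameter is the smallest weight that dominates the distances and does not decrease toward the root.

How much can a better consistent rule reduce the stretch? A worst-case example would not settle this, since random cuts might be optimal on that example and poor elsewhere. We therefore compare rules on each data set separately. A consistent rule can memorize a good tree for one fixed set, so we ask it to perform well wherever the set is placed.

**Definition 2.** The *width* of a split of $S$ into two nonempty parts is the length of the set of thresholds whose axis-parallel cuts produce it, summed over the coordinates. A set $S'$, in any dimension, is an *$\varepsilon$-copy* of $S$ if a bijection $u\mapsto u'$ preserves every width up to a factor in $[1-\varepsilon,1+\varepsilon]$.

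A copy preserves all distances and all values $P(C)$ up to the same factor. The widths determine $RRCF(S)$, so copies are nearly the same instance for random cuts.

**Theorem 1.** *Let $S$ have at least two points, let $x\in S$, and let $g$ be the expected depth of $x$ in $RRCF(S)$.*

*(i) For every $p\notin S$ and every $z\neq x$ in $S\cup\{p\}$,*
$$\operatorname{str}^P_{RRCF}(x,z;S\cup\{p\})\le 1+g .$$

*(ii) For every $\varepsilon\in(0,1)$ there is a distribution on finitely many pairs $(S',y)$, where $S'$ is an $\varepsilon$-copy of $S$ and $y\notin S'$ is within distance $\varepsilon$ of $x'$, such that every consistent rule $\mathcal A$ satisfies*
$$\mathbb E_{(S',y)}\operatorname{str}^P_{\mathcal A}(x',y;S'\cup\{y\})\ge 1+g/60 .$$

*(iii) For the weight $D$, the same statements hold with $1+2h$ in (i) and $1+h/60$ in (ii), for a number $h$ depending only on $S$ and $x$.*

In this sense random cuts are optimal on every data set, within a factor of 60 for $P$ and 120 for $D$. The lower bound depends on consistency. For example, the origin has $g=n$ in $\{0,2e_1,4e_2,\dots,2^ne_n\}$. Yet the tree that removes the farthest point first has constant stretch there, even with a near-duplicate of the origin added.

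The inserted point cannot be dropped from the theorem.

**Theorem 2.** *There is a consistent rule $\mathcal G$ with the following property. For each $w\in\{P,D\}$ and all large $n$, there is a set $S$ of $n+2$ points on which $RRCF$ stretches some pair by $\Omega(\log n/\log\log n)$. On every $\frac12$-copy of $S$, the rule $\mathcal G$ stretches all pairs by $O(\log^{3/4}n)$ if $w=P$, and by $O(\log^{1/2}n)$ if $w=D$.*

**Roadmap.** Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 proves Theorem 2, and Section 5 discusses related work. Two lemmas used in Section 3 are proved in Appendix A.

## 2. Depth and Stretch

Write $S=\{x,z_1,\dots,z_n\}$. For nonempty $J\subseteq[n]$, let $a_J$ be the width of the split that separates $\{z_j:j\in J\}$ from the rest. Call $J$ a *type* if $a_J>0$. A set of points *meets* $F\subseteq[n]$ if it contains $z_j$ (in a copy, $z_j'$) for some $j\in F$. Then
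$$\ell_j:=\|x-z_j\|=\sum_{J\ni j}a_J,\qquad P(C)=\sum_Ja_J\,\mathbf 1[C\text{ meets }J]\quad\text{for }x\in C\subseteq S. \tag{1}$$

Give each type $J$ an independent exponential clock of rate $a_J$. Let $\tau_j$ be the first time that a type containing $j$ rings, and put
$$\tau_F=\max_{j\in F}\tau_j,\qquad \mu(F)=\mathbb E\,\tau_F,\qquad\mu(\emptyset)=0 .$$
The set $\{x\}\cup\{z_j:\tau_j>t\}$ is a Markov chain in $t$. It leaves a state $N\ne\{x\}$ at rate $P(N)$. Each type $J$ that $N$ meets causes the transition with probability $a_J/P(N)$. The successive states are therefore distributed as the leaf sets on the path from the root to $x$ in $RRCF(S)$.

**Lemma 1.** *For nonempty $F\subseteq[n]$, $z\in S-\{x\}$ and $t\ge0$:*

*(i) $g=\sum_Ja_J\,\mu(J)$.*

*(ii) In $RRCF(S)$, $\Pr[C(x,z)\text{ meets }F]\le\|x-z\|\,\mu(F)$.*

*(iii) $\Pr[\tau_F>t]\ge1-t/\mu(F)$.*

**Proof:** The expected time spent in a state $N\neq\{x\}$ is $\theta(N)=\Pr[N\text{ is visited}]/P(N)$, and $\mu(F)$ is the sum of $\theta(N)$ over the states meeting $F$.

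The expected depth is $\sum_NP(N)\theta(N)$, so (1) gives (i). A visited state $N\ni z$ loses $z$ at its next transition with probability $\|x-z\|/P(N)$. Thus $\Pr[C(x,z)=N]=\|x-z\|\,\theta(N)$, and summing gives (ii).

If part of $F$ survives to time $t$, its expected remaining lifetime is at most $\mu(F)$, by memorylessness. Hence $\mu(F)\le t+\Pr[\tau_F>t]\,\mu(F)$, which is (iii). □

The number in Theorem 1(iii) is
$$h=\int_0^\infty\mu(F_r)\,dr,\qquad\text{where } F_r=\{j:\ell_j>r\}.$$

**Proof of the upper bounds in Theorem 1:** Adding $p$ divides each clock into two whose rates have the original sum, and may add a clock for $p$ alone. The joint law of $\tau_1,\dots,\tau_n$ is unchanged, and $p$ has expected lifetime $1/\|x-p\|$. For $C=C(x,z)$ we have
$$P(C)\le\|x-p\|\,\mathbf 1[p\in C]+\sum_Ja_J\,\mathbf 1[C\text{ meets }J],$$
$$D(C)\le\|x-p\|\,\mathbf 1[p\in C]+2\int_0^\infty\mathbf 1[C\text{ meets }F_r]\,dr .$$
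Apply Lemma 1(ii) in $S\cup\{p\}$ to each term, and then Lemma 1(i). The expectations are at most $\|x-z\|(1+g)$ and $\|x-z\|(1+2h)$. □

**Remark:** Speeding up a clock can only decrease $\mu$, and multiplying all rates by $c$ divides $\mu$ by $c$. So passing to an $\varepsilon$-copy changes $g$ and $h$ by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$.

## 3. Theorem 1: Arbitrary Consistent Rules

We show that at a near-duplicate, every consistent rule satisfies the reverse of Lemma 1(ii), up to a constant. Treating the points of $F$ one at a time would not suffice. For $x=0$ and $z_j=e_j$, each $\mu(\{j\})$ equals 1, while $\mu([n])$ is about $\ln n$.

We place a copy of $S$ at random in a large cube, with each $z_j'$ at the end of a random walk from $x'$. Lemma 2 analyzes a single walk. Lemma 3 combines the walks, which share steps in a pattern dictated by $S$.

### 3.1. One walk

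Let $V=\{0,\delta\}^K$ be the vertex set of the $K$-dimensional cube, and let $T$ be any rooted tree with leaf set $V$. List the edges of the cube in nondecreasing order of the depth of the lowest common ancestor of their ends, breaking ties in a fixed way. For an edge $f=\{x',y\}$, let $G_f$ be the graph on $V$ consisting of $f$ and all later edges.

Any edge leaving $C(x',y)$ has a strictly shallower lowest common ancestor, so it precedes $f$. Consequently,
$$\text{a walk from }x'\text{ along edges of }G_f\text{ stays in }C(x',y). \tag{2}$$

For a subgraph $G$ of the cube, let $p_G(v)$ be the fraction of the $K$ edges at $v$ that are missing from $G$.

**Lemma 2.** *Let $k\ge2$ be an integer, $0<R\le k$, $0<b\le1$ and $\gamma=(1-1/k)^{-k}$. Choose a uniform directed edge $(x',y)$, and let $G=G_{\{x',y\}}$ and $X_0=x'$. At each step, with probability $R/k$, the walk $X$ picks a uniform incident cube edge and crosses it if it lies in $G$. Otherwise the walk stays in place. Then, for every $T$,*
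$$\Pr\Big[\frac1k\sum_{s=0}^{k-1}p_G(X_s)\le b\Big]\ge\frac{b}{2\gamma^2}.$$

The bound does not deteriorate as the length $R$ of the walk grows.

### 3.2. Many walks

Let $\omega_{J,s}$ be independent random variables with finitely many values, one for each type $J$ and each *round* $s=1,\dots,k$. The *variables of $j$* are those with $J\ni j$.

For each $j$, each $J\ni j$ and each $s$, suppose we are given a set $A_{j,J,s}$ of *allowed* values of $\omega_{J,s}$, determined by the variables of $j$ in earlier rounds. Let $\pi_{j,J,s}>0$ be its probability given those rounds, and put $\Pi_{j,J}=\prod_s\pi_{j,J,s}$.

**Lemma 3.** *Fix $t\ge0$. For each $j$, let $Z_j\in\{0,1\}$ be a function of the variables of $j$. Suppose that $Z_j=1$ only if all these variables take allowed values and $\Pi_{j,J}\ge e^{-ta_J}$ for all $J\ni j$. Put $M_j=\mathbb E\big[Z_j/\prod_{J\ni j}\Pi_{j,J}\big]$. Then, for every nonempty $F$,*
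$$\mathbb E\max_{j\in F}Z_j\ \ge\ \mathbb E\max_{j\in F}M_j\,\mathbf 1[\tau_j>t],$$
*where the $\tau_j$ come from the clocks of Section 2.*

Note that $M_j$ is the probability that $Z_j=1$ when the variables of $j$ are drawn round by round, each conditioned to be allowed. Different indices may face their risks in different rounds, and these rounds may be chosen adaptively. The lemma reduces all such arrangements to independent clocks.

### 3.3. The random copy

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are $\delta\in(0,\varepsilon]$ and a distribution on finitely many pairs $(S',y)$ with the following properties. The set $S'$ is an $\varepsilon$-copy of $S$. The point $y$ is obtained by moving $x'$ a distance $\delta$ in a coordinate on which $S'$ is constant. For every consistent $\mathcal A$ and every nonempty $F\subseteq[n]$, a tree drawn from $\mathcal A(S'\cup\{y\})$ satisfies*
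$$\Pr[C(x',y)\text{ meets }F]\ge\frac{1-\varepsilon}{8e^2}\,\delta\,\mu(F),$$
*where the probability is over both the pair and the tree.*

**Proof:** *Construction.* Take a large integer $m\ge\max(1/\varepsilon,\mu([n]))$, and put $\delta=1/m$ and $K=m^4$. Take an integer $k>mP(S)$, to be chosen after $m$, and put $q_J=ma_J/k$.

Let $(x',y)$ be a uniform directed edge of $V=\{0,\delta\}^K$. Independently, let each $\omega_{J,s}$ be *idle* with probability $1-q_J$, and otherwise a uniform coordinate in $[K]$. For each $j$, define a walk with $X^j_0=x'$. In round $s$ it flips the coordinate $\omega_{J,s}$ for every non-idle variable with $J\ni j$. Put $z_j'=X^j_k$.

Call the outcome *good* if both of the following hold:

(a) Each type $J$ has between $(1-\varepsilon)ma_J$ and $(1+\varepsilon)ma_J$ non-idle variables.

(b) The coordinates drawn are distinct from each other and from the direction of $\{x',y\}$.

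In a good outcome, each coordinate drawn for $J$ contributes width $\delta$ to the split $J$ and to no other. So $S'=\{x',z'_1,\dots,z'_n\}$ and $y$ have the required form. By the Chernoff bound and a union bound over pairs,
$$\Pr[\text{not good}]\le\sum_J2e^{-\varepsilon^2ma_J/3}+\frac{(mP(S)+1)^2}{m^4}=o(1/m), \tag{3}$$
uniformly in $k$. Our distribution is that of $(S',y)$ conditioned on a good outcome.

Draw $T$ from $\mathcal A(V)$, independently of everything else. By consistency, its restriction to $S'\cup\{y\}$ has law $\mathcal A(S'\cup\{y\})$. Restriction does not change whether $C(x',y)$ meets $F$. We bound the probability of this event for each fixed $T$, first without conditioning on a good outcome.

*Applying Lemma 3.* Fix $F$ and put $t=\mu(F)/2$. For now also fix $(x',y)$, and write $G=G_{\{x',y\}}$. For $j$ in round $s$, allow the idle value and every coordinate whose edge at $X^j_{s-1}$ lies in $G$. Thus $\pi_{j,J,s}=1-q_J\,p_G(X^j_{s-1})$. Let $Z_j=1$ exactly when:

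- all variables of $j$ take allowed values;
- no round has two non-idle variables of $j$; and
- $\frac1k\sum_{s<k}p_G(X^j_s)\le t/m$.

If $Z_j=1$, then $z_j'\in C(x',y)$ by (2). Also, since $1-v\ge e^{-v/(1-v)}$ for $0\le v<1$, we then have
$$\Pi_{j,J}\ge\exp\Big(-\frac{q_J\,kt/m}{1-q_J}\Big)\ge e^{-t'a_J},\qquad\text{where } t'=\frac{t}{1-mP(S)/k}.$$
So Lemma 3 applies with $t'$. Its numbers $M_j$ depend on $(x',y)$, and we write $\bar M_j$ for their averages. An average of maxima is at least the maximum of the averages, so
$$\Pr[C(x',y)\text{ meets }F]\ \ge\ \mathbb E\max_{j\in F}\bar M_j\,\mathbf 1[\tau_j>t']\ \ge\ \min_{j\in F}\bar M_j\cdot\Pr[\tau_F>t']. \tag{4}$$

*Applying Lemma 2.* Draw the variables of $j$ round by round, conditioned to be allowed, and put $R=m\ell_j$. By (1), $\sum_{J\ni j}q_J=R/k$. In any round, for each allowed coordinate $c$, the probability that exactly one variable is non-idle and equals $c$ is $\frac{R}{kK}(1+O(1/k))$. The probability of two or more non-idle variables is $O(1/k^2)$. The implied constants depend only on $m$ and $S$.

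We can therefore couple this process to the walk of Lemma 2. With probability $1-O(1/k)$, the two agree throughout and no round has two non-idle variables. Taking $b=t/m$ gives
$$\bar M_j\ge\frac{t}{2\gamma^2m}-O(1/k).$$

As $k\to\infty$, we have $\gamma\to e$ and $t'\to\mu(F)/2$. By Lemma 1(iii), the right side of (4) is at least $\mu(F)/(8e^2m)$, minus an error that tends to zero with $k$, uniformly in $T$.

Conditioning on a good outcome lowers a probability by at most (3). There are finitely many sets $F$. We may thus choose $m$, and then $k$, so that each of the two errors is at most $\varepsilon\mu(F)/(16e^2m)$ for every $F$. Neither choice depends on $\mathcal A$. □

**Proof of the lower bounds in Theorem 1:** We may assume $\varepsilon\le1/200$, so that $(1-\varepsilon)^2/(8e^2)\ge1/60$. Use the distribution of Lemma 4, and write $C=C(x',y)$. The coordinate in which $y$ differs from $x'$ is constant on $S'$. Therefore
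$$P(C)\ge\delta+(1-\varepsilon)\sum_Ja_J\,\mathbf 1[C\text{ meets }J].$$
For the same reason $\|y-z_j'\|\ge\delta+(1-\varepsilon)\ell_j$, and so
$$D(C)\ge\delta+(1-\varepsilon)\int_0^\infty\mathbf 1[C\text{ meets }F_r]\,dr .$$
By Lemmas 4 and 1(i), the expectations are at least $\delta(1+g/60)$ and $\delta(1+h/60)$. □

**Remark:** If $S$ has integer coordinates, every type has $a_J\ge1$. There are then at most $P(S)$ types, and $1/P(S)\le\mu(F)\le P(S)$. By (3), the dimension of the copies can be taken polynomial in $P(S)/\varepsilon$.

## 4. Theorem 2: The Role of the Insertion

Random cuts are slow to remove a large cloud of noisy versions of one point, because each cut spares a fraction of the cloud. A cut that averages over the coordinates removes the cloud quickly. Its drawback is that it separates very close points too often, which matters only if the data contain such points.

**The rule.** Let $\Gamma(u)=\sum_iB_i(u_i)$, where the $B_i$ are independent two-sided Brownian motions. Then $\Gamma(u)-\Gamma(v)$ is a centered Gaussian of variance $\|u-v\|$. A *cut* $(\Gamma,\theta)$ divides points according to whether $\Gamma(u)<\theta$.

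Let cuts arrive as a Poisson process in time, with intensity equal to the law of $\Gamma$ times Lebesgue measure on $\theta$. Apply each cut to all current cells, and let $\mathcal G(S)$ be the tree of the resulting splits. Cuts that split a finite set arrive at a finite rate. Using the same cuts for a set and its subsets shows that $\mathcal G$ is consistent.

Cuts separating $u$ from $v$ arrive at rate $\mathbb E|\Gamma(u)-\Gamma(v)|\le\sqrt{\|u-v\|}$. The occupation-time argument of Lemma 1(ii) therefore gives, for any set $H$ of other data points,
$$\Pr[C(u,v)\cap H\ne\emptyset]\le\sqrt{\|u-v\|}\cdot\mathbb E[\text{time until }u\text{ is separated from all of }H]. \tag{5}$$

**The data.** Put $L=\ln n$. Let $\eta=L^{-3/4}$ if $w=P$, and $\eta=1/L$ if $w=D$. Use one coordinate for each nonempty $J\subseteq[n]$, and one extra coordinate.

Let $x=0$, and let $y$ equal $1/L$ in the extra coordinate and zero elsewhere. Let $z_j$ equal $a_J=(1-\eta)^{|J|}\eta^{n-|J|}$ in each coordinate $J\ni j$, and zero elsewhere. The set $S=\{x,y,z_1,\dots,z_n\}$ satisfies
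$$\|x-z_j\|=1-\eta,\qquad\|z_i-z_j\|=2\eta(1-\eta)\ \ (i\neq j),\qquad P(S)\le2 .$$

**Proof of Theorem 2:** *Random cuts.* Let the clocks of the types $J\subseteq[n]$ ring repeatedly, and add an empty type of rate $\eta^n$. Neither change affects the chain. The rings now form a rate-one Poisson sequence of independent sets, each omitting every index independently with probability $\eta$. The point $y$ has its own clock, of rate $1/L$.

Put $r=\lfloor L/\ln(1/\eta)\rfloor\le L$. Some $z_j$ survives the first $r$ sets with probability $1-(1-\eta^r)^n\ge1-1/e$. Independently, the clock of $y$ rings before the $r$-th set arrives with probability $1-(1+1/L)^{-r}\ge r/(2L)$. When both events occur, $C(x,y)$ has weight at least $1-\eta$. The stretch of $(x,y)$ is thus $\Omega(r)=\Omega(L/\ln L)$.

*The rule $\mathcal G$.* Work in any $\frac12$-copy, and drop the primes. All weights are at most 3. Call a cut *strong* if
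$$\Gamma(x)<\theta<\Gamma(x)+\tfrac12\qquad\text{and}\qquad\Gamma(z_1)>\Gamma(x)+1 .$$
Since $\|x-z_1\|\ge1/4$, the second condition has probability bounded below by a constant. So strong cuts arrive at rate $\Omega(1)$.

A strong cut fails to separate $x$ from $z_j$ only if $\Gamma(z_1)-\Gamma(z_j)>1/2$. This difference has variance at most $3\eta$. Given that the cut is strong, failure therefore has probability $O(e^{-1/(24\eta)})$, which is at most $e^{-1/(25\eta)}$ for large $n$. After $i$ strong cuts, some $z_j$ remains with $x$ with probability at most $ne^{-i/(25\eta)}$. Hence $x$ is separated from all the $z_j$ in expected time $O(1+\eta L)$.

There are three kinds of pairs.

(a) By (5), $C(x,y)\neq\{x,y\}$ with probability $O((1+\eta L)/\sqrt L)$. So $(x,y)$ has stretch $O(\eta L^{3/2})$.

(b) The pairs $(x,z_j)$ and $(y,z_j)$ are at distance $\Omega(1)$, so they have stretch $O(1)$.

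(c) A pair $(z_i,z_j)$ is at distance $\Theta(\eta)$, so it has stretch $O(1/\eta)$ for the weight $P$. Each of $x$ and $y$ is separated from $z_i$ at rate $\Omega(1)$. By (5), $C(z_i,z_j)$ contains one of them with probability $O(\sqrt\eta)$. Otherwise its diameter is at most $3\eta$. So the stretch for the weight $D$ is $O(1/\sqrt\eta)$.

Substituting the two values of $\eta$ gives $O(L^{3/4})$ for $P$ and $O(L^{1/2})$ for $D$. □

## 5. Related Work

**Random cuts.** Lemma 7 of the supplement of Guha et al. (2016) identifies the stretch of a pair with the expected number of cuts needed to separate it. Section 2 is a variation on that identity, using the exponential clocks of the Mondrian process (Roy & Teh, 2008).

Guha (2026) gives upper bounds on the stretch in terms of affine dimension. He also considers recursive rules that choose an axis as a function of the side lengths and then a uniform threshold. He shows that the consistent ones are rescalings of $RRCF$. Theorem 1 places no such restriction on the competing rule.

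**Tree embeddings.** Without consistency, every $n$-point metric embeds into random dominating ultrametrics with stretch $O(\log n)$ (Fakcharoenphol et al., 2004). The closest lower bounds we know concern online embeddings into ultrametrics. In terms of the aspect ratio $\Phi$, they are $\Omega(\min\{n,\log\Phi\})$ on the line (Indyk et al., 2010) and $\Omega(\log n\log\Phi/\log\log n)$ for a family of graph metrics (Bartal et al., 2020). That model is different: distances are irrevocable, but the tree may depend on the order of arrival. Those bounds also concern specially constructed inputs, whereas ours starts from an arbitrary one.

**Hashing.** Placing points by random walks in the cube comes from lower bounds for locality-sensitive hashing (Motwani et al., 2007; O'Donnell et al., 2014). The latter paper shows that sampling a coordinate is essentially optimal for the collision probabilities of pairs. Lemma 4 can be viewed as an analogue, up to a constant, for hierarchies and arbitrary configurations. The rule $\mathcal G$ combines the classical Hilbert space embedding of the square root of $L_1$ with random hyperplane hashing (Charikar, 2002).

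**Other borrowed ideas.** Charging a competitor for its performance on rearrangements of the input follows Afshani et al. (2017). The tool in Lemma 3 is Steiner symmetrization, and its conclusion is in the spirit of the percolation comparisons of McDiarmid (1981). The objective in the proof of Lemma 2, a Dirichlet energy with a linear penalty, resembles the one used for local clustering by Fountoulakis et al. (2019).

## 6. Conclusions and Future Work

Expected random cut depth is defined through one algorithm. By Theorem 1 it also measures, up to a constant, the stretch that any consistent rule must accept at a near-duplicate on some copy of the data.

We do not know whether the constant 60 can be replaced by 1. Our proof does not address copies confined to the original dimension. Without an inserted point, Theorem 2 gives a gain of order $\sqrt{\log n}/\log\log n$ for the diameter weight, and we leave the largest possible gain open.

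## A. Omitted Proofs

### A.1. Proof of Lemma 2

We define a potential that must fall to zero as the edges are removed. We then show that a removal can lower it only if walks from the ends of that edge have a chance of seeing few missing edges.

Put $\kappa=\gamma/b\ge1$. For a subgraph $G$ on $V$ and $u:V\to[0,1]$, let
$$\Phi_G(u)=\sum_v\Big(\frac{u(v)^2}2-\kappa\,p_G(v)u(v)\Big)-\frac{R}{2K}\sum_{\{v,v'\}\in G}\big(u(v)-u(v')\big)^2,$$
and let $\Psi(G)=\max_u\Phi_G(u)$. The whole cube has $\Psi=|V|/2$. The graph with no edges has $\Psi=0$, because $\kappa\ge1$.

*The maximizers are large on average.* For each edge $f=\{x',y\}$, let $u_f$ maximize $\Phi_{G_f}$. Removing $f$ deletes a nonpositive term and raises $p_G(x')$ and $p_G(y)$ by $1/K$. Evaluating the new objective at $u_f$ gives
$$\Psi(G_f)-\Psi(G_f-f)\le\frac\kappa K\big(u_f(x')+u_f(y)\big).$$
The left sides telescope to $|V|/2$. There are $K|V|$ directed edges, so a uniform one satisfies
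$$\mathbb E\,u_f(x')\ge\frac1{2\kappa}. \tag{6}$$

*A maximizer bounds the probability from below.* Fix $f$, and write $u=u_f$, $G=G_f$ and $p=p_G$. If $u(v)>0$, then $u(v)$ can be decreased, so the partial derivative of $\Phi_G$ in $u(v)$ is nonnegative:
$$u(v)-\kappa p(v)+\frac RK\sum_{v':\{v,v'\}\in G}\big(u(v')-u(v)\big)\ge0 .$$
Thus, whenever $u(X_s)>0$,
$$\mathbb E[u(X_{s+1})\mid X_0,\dots,X_s]\ge\Big(1-\frac1k\Big)u(X_s)+\frac\kappa k\,p(X_s).$$
Let $\sigma$ be the first time $s$ with $u(X_s)=0$ or $s=k$. The last inequality shows that
$$W_s=\Big(1-\frac1k\Big)^{-s}u(X_s)-\frac\kappa k\sum_{i<s}p(X_i),$$
stopped at $\sigma$, is a submartingale.

We always have $W_\sigma\le\gamma$. If $W_\sigma>0$, then $u(X_\sigma)>0$, so $\sigma=k$ and $\frac1k\sum_{i<k}p(X_i)<\gamma/\kappa=b$. Therefore
$$u(x')=W_0\le\mathbb E\,W_\sigma\le\gamma\,\Pr\Big[\frac1k\sum_{i<k}p(X_i)\le b\ \Big|\ (x',y)\Big].$$
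Averaging over $(x',y)$ and using (6) gives the bound $1/(2\kappa\gamma)=b/(2\gamma^2)$. □

### A.2. Proof of Lemma 3

*Symmetrization.* For a bounded nonnegative function $Y$ of a random variable $\Xi$, define
$$Y^*(v)=\inf\{r\ge0:\Pr[Y>r]\le v\},\qquad 0<v<1 .$$
For $r\geq 0$, we have $Y^*(v)>r$ exactly when $v<\Pr[Y>r]$. If $U$ is uniform on $(0,1)$, then $Y^*(U)$ has the law of $Y$ and vanishes for $U\ge\Pr[Y>0]$. For several functions of the same $\Xi$,
$$\Pr[\max_jY_j^*(U)>r]=\max_j\Pr[Y_j>r]\le\Pr[\max_jY_j>r].$$
So replacing each $Y_j(\Xi)$ by $Y_j^*(U)$ preserves each mean and does not increase the expected maximum.

We apply this operation to one of several independent variables, holding the others fixed. A function that does not depend on $\Xi$ is unchanged. A section that is identically zero stays zero, so any condition on the other variables that forces a function to vanish still does so.

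*Removing the rounds.* Let the $U_J$ be independent uniform variables, independent of the $\omega_{J,s}$, and put $\beta_J=e^{-ta_J}$. For $s=k,k-1,\dots,0$ we construct bounded nonnegative functions $Y^{(s)}_j$. Each depends only on the $U_J$ and $\omega_{J,r}$ with $J\ni j$ and $r\le s$, and they satisfy:

(a) $\mathbb E\,Y_j^{(s)}=M_j\prod_{J\ni j}\beta_J$.

(b) $\mathbb E\max_{j\in F}Y^{(s)}_j\le\mathbb E\max_{j\in F}Z_j$.

(c) $Y_j^{(s)}=0$ unless, for every $J\ni j$, we have $\omega_{J,r}\in A_{j,J,r}$ for all $r\le s$, and $U_J\le\beta_J/\prod_{r\le s}\pi_{j,J,r}$.

Start with
$$Y_j^{(k)}=Z_j\prod_{J\ni j}\mathbf 1[U_J\le\beta_J/\Pi_{j,J}].$$
Properties (b) and (c) are immediate. Property (a) holds because $\beta_J/\Pi_{j,J}\le1$ whenever $Z_j=1$.

To pass from $s$ to $s-1$, fix all rounds before $s$. This fixes every $A_{j,J,r}$ and $\pi_{j,J,r}$ with $r\le s$, *including $r=s$*. The remaining variables are the independent pairs $\Xi_J=(\omega_{J,s},U_J)$. By (c), $Y_j^{(s)}$ vanishes unless each $\Xi_J$ with $J\ni j$ lies in a fixed set, whose probability is at most
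$$\pi_{j,J,s}\cdot\frac{\beta_J}{\prod_{r\le s}\pi_{j,J,r}}=\frac{\beta_J}{\prod_{r<s}\pi_{j,J,r}}.$$

Symmetrize in each $\Xi_J$ in turn, in a fixed order, and call the new uniform variable $U_J$ again. Let $Y_j^{(s-1)}$ be the result. The properties of symmetrization give (a), (b) and (c) for $s-1$. Since $Y_j^{(s-1)}$ is computed from $Y_j^{(s)}$ alone, it depends on no variable with $J\not\ni j$.

*Conclusion.* The function $Y^{(0)}_j$ depends only on $(U_J)_{J\ni j}$ and vanishes outside the event $E_j=\{U_J\le\beta_J\text{ for all }J\ni j\}$. Condition on all the indicators $\mathbf 1[U_J\le\beta_J]$. By (a) and independence, the conditional expectation of $Y_j^{(0)}$ is $M_j\mathbf 1[E_j]$. Jensen's inequality and (b) give
$$\mathbb E\max_{j\in F}Z_j\ge\mathbb E\max_{j\in F}M_j\mathbf 1[E_j].$$
The clock of type $J$ is silent up to time $t$ with probability $\beta_J$, independently across types. Hence the events $E_j$ have the same joint law as the events $\{\tau_j>t\}$. □
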